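# The Noise Threshold for Statistically Undetectable Backdoors in Trained Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bogdanov, Rosen, and Vafa showed that whoever samples the frozen Gaussian first layer of a neural network can hide a collision backdoor in it. We ask how little of the layer an attacker needs to control. In our setting the $m\times n$ weight matrix is arbitrary and known to the auditor, and the attacker supplies only additive Gaussian noise. We show that the relative noise level needed to hide $k$ nearly orthogonal keys, with integer entries bounded by $B=\omega(\log n)$, is
$$\frac{\sqrt{m(m+k)}}{Bn}.$$
Slightly above this level, an efficient algorithm plants keys of exponential strength, and its noise is within negligible total variation distance of honest noise. A factor $n^{\varepsilon}$ below it, no efficient algorithm can do so for all weight matrices, under a standard lattice assumption. The lower bound holds even if the auditor checks only the operator norm of the noise.

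## 1 Introduction

A layer that maps $n$ input coordinates to $m\ll n$ neurons must send some distinct bounded integer inputs to almost the same output. For a Gaussian layer, such collisions are hard to find [VV25, BRVV25]. Bogdanov, Rosen, and Vafa [BRV26] turned this hardness into a backdoor. They sample a nearly Gaussian matrix $A$ together with a key $z\in\{\pm1\}^n$ for which $Az$ is exponentially small in $n/m$. The network then confuses every input $x$ with $x+z$, and nobody without the key can efficiently find a comparable pair.

Their attacker generates the entire first layer, which is never trained. Suppose instead that the layer $W$ has been trained honestly and that the auditor holds a copy. The attacker takes part only in a last step that adds a little noise, for instance to dither the weights or to protect the training data. The auditor expects to see $W+\sigma G$, where $G$ is standard Gaussian.

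> *How small can the noise be and still hide a backdoor?*

### 1.1 Our Results

We measure noise against the typical weight, $\mathrm{rms}(W)=\|W\|_F/\sqrt{mn}$. The keys $z_1,\dots,z_k$ are the columns of a matrix $Z$ with entries in $[-B:B]=\{-B,\dots,B\}$. To exclude copies and small variations of one key, we require the condition number of $Z$ to be at most $3$.

Our construction also lets the attacker prescribe the images $y_i\approx Az_i$. Collisions are the case $y_i=0$.

**Theorem 1.** *There are a constant $C$ and a p.p.t. algorithm $\mathsf{Plant}$ with the following guarantee. Let $m,n,k,\lambda,B$ be positive integers with*
$$\lambda\ge3\ln n,\qquad B\ge25\lambda,\qquad \mu:=m+k+\lambda\le n/C .$$
*Let $W\in\mathbb R^{m\times n}$ be arbitrary, and let $\sigma>0$ and $Y=(y_1,\dots,y_k)\in\mathbb R^{m\times k}$ satisfy*
$$\sigma\ge C\lambda\cdot\frac{\sqrt{m\mu}}{Bn}\cdot\mathrm{rms}(W),\qquad \|Y\|\le\frac{\sigma Bn}{C\sqrt\lambda}.$$
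*On these inputs $\mathsf{Plant}$ outputs $(A,Z)$ such that:*

1. *The total variation distance between $A$ and $W+\sigma\,\mathcal N(0,1)^{m\times n}$ is $O(ke^{-\lambda})$.*
2. *Except with probability $O(e^{-\lambda})$, we have $Z\in[-B:B]^{n\times k}$, $\mathrm{cond}(Z)\le3$, and*
$$\|Az_i-y_i\|\le\sigma n\cdot B^{-n/(40m)}\qquad\text{for all }i.$$

Theorem 1 is unconditional, and any $\lambda=\omega(\log n)$ makes both errors negligible. Its noise level is essentially optimal under the Short Integer Solution (SIS) assumption, stated in Section 3.3.

**Theorem 2.** *Assume SIS. Let $\varepsilon>0$, $m=n^{\Omega(1)}$, $m,k\le n$, and $B\le\mathrm{poly}(n)$, and set*
$$\sigma=n^{-\varepsilon}\cdot\frac{\sqrt{m(m+k)}}{Bn}.$$
*There is an efficiently samplable $W\in\mathbb R^{m\times n}$ with $\mathrm{rms}(W)=1$ on which every p.p.t. algorithm has negligible probability of finding $A$ and $Z\in[-B:B]^{n\times k}$ with*
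$$\|A-W\|\le3\sigma\sqrt n,\qquad \mathrm{cond}(Z)\le3,\qquad \|Az_i\|\le\sigma\ \text{ for all }i.$$

Honest noise of level at most $\sigma$ meets the first condition with overwhelming probability, so undetectable noise must meet it too.

Theorem 1 yields backdoors in every network whose remaining layers are bi-Lipschitz. If their distortion is $\xi$, then under SIS the collisions given by the keys are closer than any efficiently findable ones by a factor of
$$\frac{B^{n/(40m)}}{\xi\, nm^2}$$
(Corollary 12). This ratio is the *strength* of the backdoor in the sense of [BRV26].

### 1.2 Interpretations

**The cost of a backdoor.** One key needs relative noise about $m/(Bn)$. For polylogarithmic $B$, this is roughly the square of $\sqrt{m/n}$, the level at which the conditioning method of [BRV26] becomes visible (Section 2). The first $m$ keys cost about the same as one. After that the cost grows like $\sqrt k$.

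**What auditing can achieve.** Theorem 2 applies to attackers whose only restriction is the norm of their perturbation. So, for worst-case weights, an unbounded auditor forces essentially no more noise on the attacker than one who computes $\|A-W\|$. The countermeasure of comparing the weights with a public randomness beacon [BRV26] also fails if the comparison tolerates noise above the threshold.

**Targeted collisions.** Prescribed images give a full trapdoor. With $m\ell$ keys, the attacker can imitate any real input by an integer input, with error proportional to $2^{-\ell}$ (Corollary 13). This is a stronger form of control of the kind that [BRV26] ask about.

### 1.3 Related Work

**Collision backdoors.** The closest work is [BRV26], from which we take the notion of backdoor and the idea of viewing the likelihood ratio as a count of solutions. It treats $W=0$ and one key, at total variation distance $\tilde\Theta(\sqrt{m/n})$. We treat every $W$ and up to linearly many keys, at negligible distance. In one respect our result is weaker: its keys have entries of size $\omega(\log n)$ rather than $\pm1$.

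**Backdoors in noise.** Goldwasser, Kim, Vaikuntanathan, and Zamir [GKVZ22] introduced provably undetectable backdoors in machine learning. Choudhary et al. [CPP+26] hide a trigger in Gaussian dither added to a pre-trained classifier, and we use the same kind of reference distribution. Sun and He [SH25] subvert the noise of the Gaussian mechanism. Undetectability in these works is computational, and they do not study the noise needed for collisions.

**Lattice trapdoors.** Ajtai [Ajt99] and Micciancio and Peikert [MP12] sample nearly uniform matrices modulo $q$ with trapdoors. Corollary 13 uses the powers-of-two gadget of [MP12]. Over the integers, related tools are the Gaussian leftover hash lemma [AGHS13, AR13] and its use in [LPSS14] to sample Gaussian integer matrices with short kernel vectors. Like these works, we rely on smoothing [MR07] and discrete Gaussian sampling [Kle00, GPV08]. The additional difficulty here is that most of the matrix is fixed and only a small perturbation is random.

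**Contracting vectors.** For Gaussian $W$, Bogdanov, Rosen, Vafa, and Vaikuntanathan [BRVV25] find $z\in[-B:B]^n$ with $\|Wz\|/\|z\|=\tilde O(m/(B\sqrt n))$, and give overlap-gap evidence that efficient algorithms cannot do better. A planted key satisfies $\|Wz\|/\|z\|=O(\sigma\sqrt n)$, so their evidence points to the same one-key threshold for Gaussian $W$. Their lattice-based bound is a factor $\sqrt m$ away. We avoid this loss by using a different $W$.

## 2 Overview of Our Construction

This section is informal. We take $\mathrm{rms}(W)=1$ and ignore logarithms.

### 2.1 Why Conditioning Fails

Suppose we choose $z\in\{\pm1\}^n$ uniformly and condition the noise on $Az=0$. Then $\mathbb E[A-W]=-W/n$, so the mean of $\langle A-W,W\rangle$ moves by $m$. The honest standard deviation of this statistic is $\sigma\sqrt{mn}$. The shift therefore stands out once $\sigma\ll\sqrt{m/n}$.

To go lower, the key must be adapted to both matrices. A discrete Gaussian sampler can make $\|Wz\|\approx m$ while $\|z\|\approx B\sqrt n$. If a constant fraction of $z$ lies in the row space of $G$, then $\|\sigma Gz\|\approx\sigma Bn$. The two terms can cancel when $\sigma\approx m/(Bn)$. For $k$ keys we instead compare $\|WZ\|\approx\sqrt{m(m+k)}$ with $\sigma\|G\|\|Z\|\approx\sigma Bn$.

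### 2.2 Rotating the Noise

We start with an honest $A=W+\sigma G$ and an integer vector $z$ with $\|Wz\|\approx m$. Linear algebra gives a *real* vector $x$ with $Ax\approx0$ that has the same length as $z$ and the same projection on the row space of $W$. We pick a random rotation $Q$ that fixes this row space and takes $z$ to $x$. Then
$$AQ=W+\sigma GQ\qquad\text{and}\qquad AQz\approx0.$$
If $Q$ is close to Haar distributed given $G$, then $GQ$ is close to Gaussian.

We arrange for $(z,Q)$ to have density proportional to $p(Qz)$, where $p$ is a Gaussian concentrated near $\ker A$. The density of $Q$ is then proportional to $\sum_{z\in\mathbb Z^n}p(Qz)$, a weighted count of solutions. Poisson summation shows that this sum is very close to $1$ for almost all $Q$.

For more keys we repeat the step with rotations that also fix the earlier keys. This can continue as long as the part of the noise that is still free to rotate remains well conditioned.

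## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $H^+$ for the pseudoinverse, and $P_U$ for the orthogonal projection onto $U$. The group of orthogonal matrices that fix $U$ pointwise is $\mathbb O_U$. As in [BRV26], algorithms are described over the reals, with sampling from one-dimensional continuous and discrete Gaussians as a basic operation.

### 3.1 Gaussians on the Integer Lattice

Let $\varphi_{c,\Sigma}$ be the density of $\mathcal N(c,\Sigma)$. Define
$$\Theta(\Sigma)=\sum_{v\in\mathbb Z^n}e^{-2\pi^2v^\top\Sigma v},\qquad \vartheta(a)=\sum_{j\in\mathbb Z}e^{-2\pi^2aj^2}.$$
For $a\ge1$ we have $\vartheta(a)\le1+3e^{-2\pi^2a}$. The following facts are standard [Kle00, MR07, GPV08].

**Lemma 3.** *Let $\Sigma,\Sigma'$ be positive definite.*

(a) *For every $c$, $\ \big|\sum_{z\in\mathbb Z^n}\varphi_{c,\Sigma}(z)-1\big|\le\Theta(\Sigma)-1$.*

(b) *If $\Sigma'\preceq\Sigma$, then $\Theta(\Sigma)\le\Theta(\Sigma')\le\sqrt{\det\Sigma/\det\Sigma'}\cdot\Theta(\Sigma)$.*

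(c) *Suppose the diagonal entries of $\Sigma^{-1}$ are at most $1/a$, where $a\ge1$. Then $\Theta(\Sigma)\le\vartheta(a)^n$. Moreover, an efficient sampler outputs each $z\in\mathbb Z^n$ with probability between $\vartheta(a)^{-n}\varphi_{0,\Sigma}(z)$ and $(2-\vartheta(a))^{-n}\varphi_{0,\Sigma}(z)$.*

*Proof.* Poisson summation gives
$$\sum_z\varphi_{c,\Sigma}(z)=\sum_ve^{-2\pi^2v^\top\Sigma v}e^{2\pi i\langle v,c\rangle}.$$
This proves (a) and shows that $\Theta(\Sigma)=\sum_z\varphi_{0,\Sigma}(z)$. The first inequality in (b) holds termwise. The second holds because $\sqrt{\det\Sigma}\,\varphi_{0,\Sigma}(z)$ increases with $\Sigma$.

For (c), factor $\varphi_{0,\Sigma}$ into the conditional densities of each coordinate given the earlier ones. The $j$-th conditional variance is at least $1/(\Sigma^{-1})_{jj}\ge a$. By (a) in dimension one, each factor sums over $\mathbb Z$ to a number in $[2-\vartheta(a),\vartheta(a)]$. Sampling the coordinates in order from the normalized factors gives the sampler. Summing its lower bound over $z$ gives $\Theta(\Sigma)\le\vartheta(a)^n$. ∎

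### 3.2 Random Matrices

**Fact 4** ([DS01]). *For $m\le n$, the $m$ singular values of $G\sim\mathcal N(0,1)^{m\times n}$ are within $\sqrt m+x$ of $\sqrt n$, except with probability $2e^{-x^2/2}$.*

Call a random vector $X$ *$\tau$-subgaussian* if $\mathbb E\,e^{\langle a,X\rangle}\le2e^{\tau^2\|a\|^2/2}$ for all $a$.

**Lemma 5.** *If each column of $X\in\mathbb R^{D\times k}$ is $\tau$-subgaussian conditioned on the earlier ones, then $\|X\|\le5\tau\sqrt{D+k+\lambda}$ except with probability $e^{-\lambda}$.*

*Proof.* For unit vectors $a,b$, iterated conditioning and Markov's inequality give $\Pr(a^\top Xb>x)\le2^ke^{-x^2/(2\tau^2)}$. The norm is at most twice the maximum of $a^\top Xb$ over $1/4$-nets of the two spheres, which have sizes at most $9^D$ and $9^k$. Take a union bound with $x=\frac52\tau\sqrt{D+k+\lambda}$. ∎

### 3.3 Short Integer Solutions

**Assumption 6** (SIS). *Let $n,\Lambda\le\mathrm{poly}(m)$ and let $q\in[m\Lambda,2m\Lambda]$ be prime. Given a uniform $S\in\mathbb Z_q^{m\times n}$, no p.p.t. algorithm has non-negligible probability of finding a nonzero $(x,x')\in\mathbb Z^n\times\mathbb Z^m$ of norm at most $\Lambda$ with $Sx\equiv x'\pmod q$.*

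This is SIS in normal form. It follows from the worst-case hardness of approximating the shortest independent vectors problem within polynomial factors [MR07, GPV08].

## 4 Backdoors for Random Rotations

Here we plant a single key, in units where $\sigma=1$. Throughout, $\lambda\ge3\ln n$, $B\ge25\lambda$, $\mu=m+k+\lambda$, and $\mu/n$ is below a sufficiently small absolute constant. Set
$$s=\frac{B}{5\sqrt\lambda},\qquad t=\frac{sn}{40\sqrt\mu},\qquad \eta=2s\sqrt n\cdot s^{-n/(8m)},\qquad J=\Big[\frac{s^2n}2,\ 3s^2n\Big].$$
Then $s^2\ge B\ge\lambda$ and $\eta\le t/2$. We may assume that $n$, $\lambda$, and $s$ exceed any fixed constant, and that terms $e^{-\Omega(n)}$ are $O(e^{-\lambda})$.

**Definition 7.** A matrix $A\in\mathbb R^{m\times n}$ and a subspace $U\subseteq\mathbb R^n$ form an *admissible pair* if:

- $\dim U\le\mu$;
- every column of $M=AP_U$ has norm at most $t/\sqrt\lambda$;
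- the $m$ singular values of $H=AP_{U^\perp}$ lie in $[\sqrt n/2,\,2\sqrt n]$.

**Proposition 8.** *Let $(A,U)$ be admissible and $\|y\|\le t\sqrt\mu$. The algorithm $\mathsf{Rotate}(A,U,y)$ below runs in expected polynomial time and outputs $z\in[-B:B]^n$ and $Q\in\mathbb O_U$. With $u=P_Uz$ and $r=AQz-y$, the following hold.*

1. *The law of $Q$ is within total variation distance $O(e^{-\lambda})$ of Haar measure. Given $z$ and $x=Qz$, the matrix $Q$ is uniform among the elements of $\mathbb O_U$ that take $z$ to $x$.*
2. *We always have $\|r\|\le2\eta\sqrt\mu$ and $\|z-u\|^2\in J$.*
3. *The vector $u$ is $s$-subgaussian, and $r-Au$ is $\sqrt2\,t$-subgaussian.*

### 4.1 Sampling the Backdoor

Let $N=\dim U^\perp$ and $K=U^\perp\cap\ker A$. Then $\mathbb R^n$ is the orthogonal sum of $U$, the row space of $H$, and $K$. Also $\dim K=N-m\ge0.9n$. For $a,b>0$ define
$$\Sigma_{a,b}=\big(s^{-2}P_U+a^{-1}P_{U^\perp}+b^{-1}M^\top M\big)^{-1}.$$
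This matrix commutes with every element of $\mathbb O_U$. By admissibility,
$$(\Sigma_{a,t^2}^{-1})_{jj}\le\max(s^{-2},a^{-1})+\lambda^{-1}.\tag{1}$$
Writing $v_U=P_Uv$ and $v_\perp=v-v_U$, the Woodbury identity gives
$$v^\top\Sigma_{a,b}\,v=a\|v_\perp\|^2+\min_{\phi\in\mathbb R^m}\big(s^2\|v_U-M^\top\phi\|^2+b\|\phi\|^2\big).\tag{2}$$
The matrix $S=P_U\Sigma_{a,t^2}P_U$ does not depend on $a$. It satisfies $S\preceq s^2I$ and $MSM^\top\preceq t^2I$.

Take independent $u\sim\mathcal N(0,S)$, $r\sim\mathcal N(0,\eta^2I_m)$, and $w\sim\mathcal N(0,s^2P_K)$, and put
$$x=u+h+w,\qquad h=H^+(y+r-Mu).\tag{3}$$
This is an affine bijection onto $\mathbb R^n$, with inverse $u=P_Ux$, $r=Ax-y$, $w=P_Kx$. Let $p$ be the Gaussian density of $x$, and let $\Sigma$ be its covariance.

Let $\nu$ be the unnormalized measure on pairs $(z,Q)\in\mathbb Z^n\times\mathbb O_U$ with density $p(Qz)$ relative to counting measure times Haar probability measure. Under $\nu$, we regard $u,r,h,w$ as functions of $x=Qz$. We also set
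$$\rho=\|z_\perp\|^2=\|h\|^2+\|w\|^2 .$$
We will sample from $\nu$ restricted to the event
$$\mathcal E=\{\rho\in J,\ \ \|r\|\le2\eta\sqrt\mu,\ \ \|z\|_\infty\le B\}.$$

Let $a=s^2j/n$, where $j$ is a uniform integer in $[n/4,4n]$. Let $g$ be the density of $a\chi^2_N$, an explicit finite mixture. Let $f$ be the density of $s^2\chi^2_{N-m}$.

> **$\mathsf{Rotate}(A,U,y)$.** Repeat the following trial until it produces an output.
>
> 1. Draw $a$. Draw $z\in\mathbb Z^n$ using Lemma 3(c) with covariance $\Sigma_{a,t^2}$. Set $u=P_Uz$ and $\rho=\|z-u\|^2$.
> 2. Draw $r\sim\mathcal N(0,\eta^2I_m)$ and set $h=H^+(y+r-Mu)$.
> 3. Reject if $\mathcal E$ fails. Otherwise continue with probability $f(\rho-\|h\|^2)/(n^2g(\rho))$.
> 4. Draw a uniform $w\in K$ of squared length $\rho-\|h\|^2$, and set $x=u+h+w$.
> 5. Draw $Q\in\mathbb O_U$ uniformly subject to $Qz=x$. Output $(z,Q)$.

Step 5 is possible because $x$ and $z$ have the same length and the same projection on $U$. It amounts to multiplying the reflection that exchanges them by a Haar element of the stabilizer of $z$ in $\mathbb O_U$.

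**Claim 9.** *The probability in Step 3 is at most $1$. The sub-probability law of the output of one trial is $n^{-2}\nu|_{\mathcal E}$, up to a pointwise factor $1\pm O(e^{-\lambda})$. Moreover, $\nu(\rho\in J,\ \|z\|_\infty>B)=O(e^{-\lambda})$.*

*Proof.* For $\rho\in J$, some possible value of $a$ is within $s^2/n$ of $\rho/N$. For this value, $|\rho/a-N|\le4$. The density of $\chi^2_N$ is $\Omega(n^{-1/2})$ in that range, so $g(\rho)=\Omega(s^{-2}n^{-3/2})$. Since $f\le s^{-2}$, the first statement follows.

Let $V(\rho)\,d\rho$ be the volume of the shell in $U^\perp$ with squared radius in $[\rho,\rho+d\rho]$. Let $\varphi_S$ be the density of $\mathcal N(0,S)$ on $U$. The right side of (1) is at most $5/\lambda$. By Lemma 3(c), Step 1 therefore gives $z$ probability $(1\pm O(e^{-\lambda}))\,p_0(z)$, where
$$p_0(z)=\mathbb E_a\,\varphi_{0,\Sigma_{a,t^2}}(z).$$
For $\rho>0$, polar coordinates give $p_0(z)=\varphi_S(u)g(\rho)/V(\rho)$.

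For bounded continuous $\psi$, any $z\in\mathbb R^n$ with $\rho>0$, and Haar $Q$, we have
$$V(\rho)\,\mathbb E_Q\big[\psi(Qz)\,p(Qz)\big]=\varphi_S(u)\,\mathbb E_{r,w}\big[f(\rho-\|h\|^2)\,\psi(u+h+w)\big],$$
with $r$ and $w$ drawn as in Steps 2 and 4. Indeed, both sides are continuous densities of the image of $\psi(x)p(x)\,dx$ under $x\mapsto(x_U,\|x_\perp\|^2)$. The left side comes from polar coordinates and the right side from (3).

Now give $z$ weight exactly $p_0(z)$, and test only $\rho\in J$ in place of $\mathcal E$. By the last identity, the output $(z,x)$ has the same law as $(z,Qz)$ under $n^{-2}\nu|_{\rho\in J}$. Step 5 supplies the correct conditional law of $Q$, because the density of $\nu$ depends only on $Qz$. Restoring the other two tests proves the second statement.

The same argument shows that the $z$-marginal of $\nu|_{\rho\in J}$ is at most $n^2p_0$. Since $\Sigma_{a,t^2}\preceq4s^2I$, completing the square and applying Lemma 3 gives
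$$\sum_zp_0(z)e^{\langle c,z\rangle}\le2e^{2s^2\|c\|^2}\qquad\text{for all }c\in\mathbb R^n.$$
Chernoff and union bounds now give $\nu(\rho\in J,\ \|z\|_\infty>B)\le4n^3e^{-B^2/(8s^2)}=O(e^{-\lambda})$. ∎

### 4.2 Concentration in the Weight of Solutions

The next lemma is the main estimate. The factor $1/2$ leaves room for the tail bounds in Section 4.3.

**Lemma 10.** *For Haar $Q\in\mathbb O_U$, we have $\mathbb E\,\Theta(\tfrac12Q^\top\Sigma Q)\le1+O(e^{-\lambda})$.*

*Proof.* **Reduction to one random variable.** Fix $v\in\mathbb R^n$ with $v_\perp\neq0$. Put
$$\theta=(H^+)^\top v,\qquad \beta=\frac{\|P_Kv\|^2}{\|v_\perp\|^2}.$$
The bounds on the singular values of $H$ give
$$\frac{(1-\beta)\|v_\perp\|^2}{4n}\le\|\theta\|^2\le\frac{4(1-\beta)\|v_\perp\|^2}{n}.\tag{4}$$
By (3),
$$\langle v,x\rangle=\langle v_U-M^\top\theta,u\rangle+\langle\theta,y+r\rangle+\langle v,w\rangle .$$
Taking variances and using (2),
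$$v^\top\Sigma v=\min_\phi\big(s^2\|v_U-M^\top\phi\|^2+t^2\|\phi-\theta\|^2\big)+\eta^2\|\theta\|^2+s^2\beta\|v_\perp\|^2.\tag{5}$$

Define
$$\beta_0=\frac{\eta^2}{4s^2n}=s^{-n/(4m)},\qquad\bar\beta=\max(\beta,\beta_0),\qquad F=\max\Big(1,\ \frac{n(1-\beta)}{200\,\mu\bar\beta}\Big).$$
By the lower bound in (4), the last two terms of (5) sum to at least
$$s^2\big(\beta_0(1-\beta)+\beta\big)\|v_\perp\|^2\ge s^2\bar\beta\|v_\perp\|^2 .$$
By the upper bound in (4) and the definition of $t$, half of the right side is at least $(t^2/F)\|\theta\|^2$. Since $F\ge1$,
$$t^2\|\phi-\theta\|^2+\frac{t^2}F\|\theta\|^2\ge\frac{t^2}{2F}\|\phi\|^2.$$
Comparing with (2), we obtain
$$v^\top\Sigma v\ge\tfrac12\,v^\top\Sigma_{s^2\bar\beta,\ t^2/F}\,v.\tag{6}$$
If $v_\perp=0$, then $v^\top\Sigma v=v^\top Sv$, and (6) holds with any value of $\beta\in[0,1]$.

Apply (6) to $Qv$ for each $v\in\mathbb Z^n$. The right side depends on $Q$ only through $\beta$. When $v_\perp\ne0$, the law of $\beta$ is $\mathrm{Beta}(\frac{N-m}2,\frac m2)$, whatever $v$ is. Taking expectations term by term,
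$$\mathbb E_Q\,\Theta(\tfrac12Q^\top\Sigma Q)\le\mathbb E_\beta\,\Theta\big(\tfrac14\Sigma_{s^2\bar\beta,\,t^2/F}\big)\le\mathbb E_\beta\Big[F^{m/2}\,\Theta\big(\tfrac14\Sigma_{s^2\bar\beta,\,t^2}\big)\Big].\tag{7}$$
The last step uses Lemma 3(b): the ratio of determinants is at most $F^m$, because $M$ has rank at most $m$.

**The range $\beta\ge1/2$.** By (1) and Lemma 3(c), the $\Theta$ factor on the right of (7) is at most $\vartheta(\lambda/12)^n=1+O(e^{-\lambda})$. Also,
$$F^{m/2}\le1+\Big(\frac{n(1-\beta)}{100\mu}\Big)^{\mu},\qquad\mathbb E(1-\beta)^\mu=\prod_{i=0}^{\mu-1}\frac{m+2i}{N+2i}\le\Big(\frac{3\mu}N\Big)^\mu.$$
Thus this range contributes at most $(1+30^{-\mu})(1+O(e^{-\lambda}))=1+O(e^{-\lambda})$.

**The range $\beta<1/2$.** Here $F\le n/(m\bar\beta)$. For $a\ge8$, (1) and Lemma 3(c) give $\Theta(\frac14\Sigma_{a,t^2})\le\vartheta(1)^n$. For $a<8$, Lemma 3(b) costs a further factor $(8/a)^{N/2}$.

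On this range the density of $\beta$ is at most $D\beta^{(N-m)/2-1}$, where
$$D=\frac{\sqrt2\,\Gamma(N/2)}{\Gamma((N-m)/2)\,\Gamma(m/2)}\le m\Big(\frac{en}m\Big)^{m/2}.$$
Since $m/n$ is small and $\vartheta(1)<1+10^{-8}$, we have $D\,(n/m)^{m/2}\,\vartheta(1)^n\le e^{n/100}$. The contribution is therefore at most
$$e^{n/100}\int_0^{1/2}\beta^{\frac{N-m}2-1}\Big(\bar\beta^{-\frac m2}+(8/s^2)^{\frac N2}\,\bar\beta^{-\frac{N+m}2}\Big)\,d\beta .$$
The first term integrates to at most $2^{-(N-2m)/2}$. In the second term,
$$\beta^{\frac{N-m}2-1}\,\bar\beta^{-\frac{N+m}2}\le\bar\beta^{-m-1}\le\beta_0^{-2m}=s^{n/2},$$
so it integrates to at most $(\sqrt8\,s^{-0.4})^n\le2^{-n}$. Hence this range contributes $e^{-\Omega(n)}$. ∎

### 4.3 Putting It All Together

*Proof of Proposition 8.* The $Q$-marginal of $\nu$ has density $L(Q)=\sum_zp(Qz)$. By Lemmas 3 and 10,
$$\mathbb E_Q|L(Q)-1|=O(e^{-\lambda}).\tag{8}$$

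Suppose $\psi\ge0$ and $\psi p$ is a multiple of a Gaussian density with covariance at least $\Sigma/2$. Applying the same lemmas to $z\mapsto(\psi p)(Qz)$ gives
$$\int\psi(Qz)\,d\nu\le(1+O(e^{-\lambda}))\,\mathbb E_{x\sim p}\,\psi(x).\tag{9}$$
This applies to the exponential of any affine function. It also applies to
$$e^{\|Mu\|^2/(4t^2)},\qquad e^{\|r\|^2/(4\eta^2)},\qquad e^{\|w\|^2/(4s^2)},\qquad e^{-\|w\|^2/(2s^2)},$$
because the first three increase the covariance and the fourth halves that of $w$. Their expectations under $p$ are at most $2^{m/2}$, $2^{m/2}$, $2^{n/2}$, and $2^{-0.45n}$, respectively.

By Markov's inequality, outside a set of $\nu$-measure $O(e^{-\lambda})$,
$$\|Mu\|\le2t\sqrt\mu,\qquad\|r\|\le2\eta\sqrt\mu,\qquad s^2n/2\le\|w\|^2\le2s^2n .$$
These bounds imply $\|h\|\le(2/\sqrt n)\cdot4t\sqrt\mu=s\sqrt n/5$, and hence $\rho\in J$. With the last statement of Claim 9, we get $\nu(\mathcal E^c)=O(e^{-\lambda})$.

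By (8) and Claim 9, each trial succeeds with probability at least $1/(2n^2)$, and the final output has law $\nu|_{\mathcal E}$ up to a pointwise factor $1\pm O(e^{-\lambda})$. Item 1 follows from (8) and Step 5. Item 2 is part of $\mathcal E$. Item 3 follows from (9), since under $p$ the vectors $u$ and $r-Mu$ are centered Gaussians with covariances at most $s^2I$ and $2t^2I$. ∎

## 5 Backdoors for Noisy Matrices

### 5.1 Construction

*Proof of Theorem 1.* Divide $W$ and $Y$ by $\sigma$, so that $\sigma=1$. The $\lceil n/2\rceil$ shortest columns of $W$ have norm at most $\sqrt{2m}\,\mathrm{rms}(W)$. Give the other columns honest noise, and set the corresponding key coordinates to zero.

Until the last step of the proof, $W$ denotes the remaining matrix and $n$ its width. For large $C$, the conditions of Section 4 hold, the columns of $W$ have norm at most $t/(2\sqrt\lambda)$, and $\|Y\|\le t\sqrt\mu$.

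> **$\mathsf{Plant}(W,Y)$.**
>
> 1. Draw $G\sim\mathcal N(0,1)^{m\times n}$. Let $A_0=W+G$, and let $U_0$ be the row space of $W$.
> 2. For $i=1,\dots,k$:
>    - If $(A_{i-1},U_{i-1})$ is admissible, let $(z_i,Q_i)\gets\mathsf{Rotate}(A_{i-1},U_{i-1},y_i)$. Otherwise let $z_i=0$ and draw a Haar $Q_i\in\mathbb O_{U_{i-1}}$.
>    - Set $A_i=A_{i-1}Q_i$ and $U_i=U_{i-1}+\mathrm{span}(z_i)$.
> 3. Output $A=A_k$ and $Z=(z_1,\dots,z_k)$.

**Undetectability.** Given the first $i$ rounds, let $R_i$ be a Haar element of $\mathbb O_{U_i}$. We claim that $A_iR_i$ and $A_i$ have the same law. For $i=0$, this holds because $WR_0=W$ and $G$ is rotation invariant. For $i\ge1$, condition on the earlier rounds and on $(z_i,Q_iz_i)$. Then $Q_i$ is uniform on a left coset of $\mathbb O_{U_i}$, so $Q_iR_i$ has the same conditional law as $Q_i$.

Given the first $i$ rounds, the laws of $Q_{i+1}$ and $R_i$ are within $O(e^{-\lambda})$, by Proposition 8. So the laws of $A_{i+1}$ and $A_i$ are within $O(e^{-\lambda})$. Summing over $i$ proves Item 1.

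**Every round is admissible.** In an admissible round put
$$u_i=P_{U_{i-1}}z_i,\qquad\rho_i=\|z_i-u_i\|^2,\qquad b_i=\frac{z_i-u_i}{\sqrt{\rho_i}},\qquad X_i=A_iz_i-y_i-A_{i-1}u_i .$$
In any other round put $u_i=0$ and $X_i=0$.

The vectors $b_i$ successively extend an orthonormal basis of $U_0$. Express $u_i$ in the basis of $U_{i-1}$ built so far, and pad it with zeros to length $m+k$. This preserves the norm of the matrix $(u_1,\dots,u_k)$. Each padded vector is $s$-subgaussian given the past, because the basis used depends only on the past.

Fact 4, Lemma 5, and Proposition 8 now show that the following hold, except with probability $O(e^{-\lambda})$:

- The singular values of $G$ lie in $[0.9\sqrt n,\,1.1\sqrt n]$, and $\|GP_{U_0}\|\le0.1\sqrt n$.
- $\|(u_1,\dots,u_k)\|\le5s\sqrt{2\mu}$ and $\|(X_1,\dots,X_k)\|\le5\sqrt2\,t\sqrt\mu$.

Assume these bounds, and suppose that rounds $1,\dots,i$ were admissible, where $i\ge0$. The matrix $G_i=A_i-W=GQ_1\cdots Q_i$ has the same singular values as $G$ and agrees with $G$ on $U_0$. For $l\le i$ we have $Wb_l=0$, and the rotations after round $l$ fix $b_l$. Hence
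$$G_ib_l=A_lb_l=\frac{y_l+X_l}{\sqrt{\rho_l}}.$$
It follows that
$$\|G_iP_{U_i}\|\le0.1\sqrt n+\frac{(1+5\sqrt2)\,t\sqrt\mu}{s\sqrt{n/2}}<0.4\sqrt n .$$
Therefore $A_iP_{U_i^\perp}=G_i-G_iP_{U_i}$ has its singular values in $[\sqrt n/2,\,2\sqrt n]$. The columns of $A_iP_{U_i}=W+G_iP_{U_i}$ have norm at most
$$\frac t{2\sqrt\lambda}+0.4\sqrt n\le\frac t{\sqrt\lambda},$$
where we used $t/\sqrt\lambda\ge n/(40\sqrt\mu)$. Finally, $\dim U_i\le m+k$. So round $i+1$ is admissible.

**The keys.** We have
$$Z=(\sqrt{\rho_1}\,b_1,\dots,\sqrt{\rho_k}\,b_k)+(u_1,\dots,u_k).$$
The first matrix has orthogonal columns with squared lengths in $J$. Thus
$$\mathrm{cond}(Z)\le\frac{\sqrt{3n}+5\sqrt{2\mu}}{\sqrt{n/2}-5\sqrt{2\mu}}\le3 .$$
Later rotations fix $z_i$, so
$$\|Az_i-y_i\|=\|A_iz_i-y_i\|\le2\eta\sqrt\mu\le n\,s^{1-n/(8m)} .$$
Restore the original $n$ and $\sigma$. Since $s\ge\sqrt B$ and $n/m\ge80$, the bound is at most $\sigma n\,s^{1-n/(16m)}\le\sigma nB^{-n/(40m)}$.

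To make the running time strictly polynomial, stop each call to $\mathsf{Rotate}$ after $n^3$ trials. This adds $e^{-\Omega(n)}$ to both errors. ∎

### 5.2 Hardness of Collision Finding

Honest noise makes collisions hard to find for any $W$. The proof adapts the passage from SIS to Gaussian matrices sketched in [VV25, Section 1.1.3].

**Lemma 11.** *Assume SIS, and let $n,B'\le\mathrm{poly}(m)$. Let a p.p.t. algorithm generate $W$, $\sigma>0$, and any side information, and let $A=W+\sigma G$ for an independent standard Gaussian $G$. Given $A$ and the generated data, no p.p.t. algorithm has non-negligible probability of finding a nonzero $x\in[-B':B']^n$ with $\|Ax\|\le\sigma/m^2$.*

*Proof.* Let $\Lambda=4mnB'$, take $q$ as in Assumption 6, and set $\tau=\sigma/(q\sqrt m)$. Each entry of $A/(q\tau)$ is Gaussian with variance $m$. By Lemma 3(a), its fractional part has density $1\pm e^{-\Omega(m)}$. Thus $\lfloor A/\tau\rfloor\bmod q$ is negligibly close to uniform.

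Given an SIS instance $S$, sample $A$ conditioned on $\lfloor A/\tau\rfloor\equiv S\pmod q$. Rejection sampling takes an expected $O(q)$ trials per entry, and the resulting $A$ is negligibly close to honest.

Given $x$ as in the statement, put $x'=\lfloor A/\tau\rfloor x$. Then $Sx\equiv x'\pmod q$, and for $m\ge9$,
$$\|x\|+\|x'\|\le\sqrt nB'+\frac q{m^{3/2}}+\sqrt m\,nB'\le\Lambda .$$
So $(x,x')$ solves the SIS instance. ∎

### 5.3 Tightness

Lemma 11 loses a polynomial factor in the number of rows. We make this loss small by building $W$ from many blocks with few rows each.

*Proof of Theorem 2.* Let $d=\min(m,\lfloor n^{\varepsilon/4}\rfloor)$. Let $W_0$ be block diagonal, with $\lfloor m/d\rfloor$ independent standard Gaussian blocks of $d$ rows each. Split the $n$ columns among the blocks as evenly as possible, so that each has at most $4nd/m$ columns. Any remaining rows are zero.

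Set $W=W_0/\mathrm{rms}(W_0)$. With overwhelming probability $\|W_0\|_F^2\le2nd$, in which case the scaling factor is at least $\sqrt{m/(2d)}$.

Let a p.p.t. algorithm output $(A,Z)$ with $Z\in[-B:B]^{n\times k}$. Except with negligible probability, whenever a column $z$ of $Z$ is nonzero on a block, the corresponding part of $W_0z$ has norm greater than $d^{-2}$. Otherwise we could guess the block and column, embed a challenge in that block, and contradict Lemma 11 with $d$ rows, mean zero, and unit variance. The lemma applies because $n,B\le\mathrm{poly}(d)$.

A column $z$ is nonzero on at least $\|z\|^2m/(4ndB^2)$ blocks. Consequently,
$$\|WZ\|_F\ge\gamma\|Z\|_F,\qquad\text{where }\ \gamma=\frac{m}{\sqrt8\,d^3B\sqrt n}.$$

Suppose $(A,Z)$ also meets the three conditions of the theorem. The columns of $Z$ are nonzero integer vectors, so $\|AZ\|_F\le\sigma\sqrt k\le\sigma\|Z\|_F$. The condition number bound gives $\|Z\|\le3\|Z\|_F/\sqrt k$. Since $(A-W)Z$ has rank at most $\min(m,k)$,
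$$\|WZ\|_F\le\sqrt{\min(m,k)}\,\|A-W\|\,\|Z\|+\|AZ\|_F\le10\,\sigma\sqrt{\frac{2mn}{m+k}}\ \|Z\|_F .$$
Together the two bounds give
$$\sigma\ge\frac{\sqrt{m(m+k)}}{40\,d^3Bn}.$$
This is a contradiction, because $40d^3<n^\varepsilon$ for large $n$. ∎

The accuracy in Theorem 1 also has the right exponent up to a constant. For a fixed nonzero integer vector $z$, we have $\Pr(\|(W+\sigma G)z\|\le\delta\sigma)\le\delta^m$. By a union bound, except with probability $2^{-m}$, no nonzero $z\in[-B:B]^n$ achieves $\delta=\frac12(2B+1)^{-n/m}$.

## 6 Constructing Backdoors for Neural Networks

Consider any p.p.t. training algorithm that outputs a model $x\mapsto\Phi(Wx)$, where
$$\alpha\|v-v'\|\le\|\Phi(v)-\Phi(v')\|\le\xi\alpha\|v-v'\|\qquad\text{for all }v,v'.$$
As in [BRV26], this covers leaky ReLU networks whose later layers have bounded condition numbers. Every layer may be trained. The honest release replaces $W$ by $W+\sigma G$. The backdoored release is $\widehat F(x)=\Phi(Ax)$, where $(A,Z)$ is the output of $\mathsf{Plant}$.

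**Corollary 12.** *Take parameters as in Theorem 1, with $Y=0$, $m=n^{\Omega(1)}$, and $\lambda=\omega(\log n)$.*

1. **Undetectability.** *The two releases have negligible total variation distance, even jointly with the training transcript.*
2. **Collision generation.** *With overwhelming probability, for all $x$ and $i$,*
$$\|\widehat F(x+z_i)-\widehat F(x)\|\le\delta_0:=\xi\alpha\sigma nB^{-n/(40m)}.$$
3. **Collision resistance.** *Assume SIS and let $B'\le\mathrm{poly}(n)$. Given $\widehat F$ and the transcript, no p.p.t. algorithm has non-negligible probability of finding distinct $x,x'\in[-B':B']^n$ with*
$$\|\widehat F(x)-\widehat F(x')\|\le\delta_1:=\alpha\sigma/m^2.$$

*The strength is $\delta_1/\delta_0=B^{n/(40m)}/(\xi nm^2)$, independently of $\sigma$.*

*Proof.* For Items 1 and 2, fix the transcript and apply Theorem 1 and the upper Lipschitz bound. By Item 1, it suffices to prove Item 3 for the honest release. There the lower Lipschitz bound gives $\|(W+\sigma G)(x-x')\|\le\sigma/m^2$. Lemma 11, with range $2B'$, rules this out. ∎

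Over the reals, any input $x_1$ can be made to collide with any target $x_2$ by moving it to $x^*=x_1+A^+A(x_2-x_1)$. This changes only an $m$-dimensional component of $x_1$. The next corollary lets the key holder do nearly the same over the integers, with an additional root-mean-square change of $O(B\sqrt k)$ per coordinate.

**Corollary 13.** *Take parameters as in Theorem 1, with $k=m\ell$ and $n$ large. Suppose the columns of $W$ have norm at most $2\sqrt m\,\mathrm{rms}(W)$. For a suitable $Y$, the following holds except with probability $O(ke^{-\lambda})$. Given $(A,Z)$ and any $x^*\in\mathbb R^n$, one can efficiently find $x\in\mathbb Z^n$ with*
$$\|x-x^*\|\le4B\sqrt{nk},\qquad\|Ax-Ax^*\|\le\sigma Bn^2\,2^{-\ell}.$$

*Proof.* Let $R=2\sqrt m\,\mathrm{rms}(W)+3\sigma\sqrt n$ and $T=R\sqrt m$. Take
$$Y=T\cdot(2^{-1}I_m,\dots,2^{-\ell}I_m).$$
For large $n$ we have $\|Y\|\le T\le\sigma Bn/(C\sqrt\lambda)$, so Theorem 1 applies. By undetectability and Fact 4, we may assume that the columns of $A$ have norm at most $R$.

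We first round as in [BF81]. While more than $m$ coordinates are fractional, move along a kernel vector of $A$ supported on them until one becomes an integer. Rounding the remaining coordinates independently and without bias changes the image by a vector of expected squared norm at most $mR^2/4$. The method of conditional expectations then gives $x_0\in\mathbb Z^n$ with
$$\|x_0-x^*\|_\infty\le1,\qquad\|A(x^*-x_0)\|\le T.$$

Signed binary expansion gives $c\in\{\pm1\}^k$ with $\|Yc-A(x^*-x_0)\|_\infty\le T2^{-\ell}$. Output $x=x_0+Zc$. The first bound follows from $\|Z\|\le3B\sqrt n$. For the second, since $\ell\le n/(40m)$,
$$\|Ax-Ax^*\|\le\sqrt m\,T2^{-\ell}+k\sigma nB^{-n/(40m)}\le\sigma Bn^2\,2^{-\ell}.\qquad∎$$

## 7 Concluding Remarks

Under SIS, Theorems 1 and 2 determine the worst-case noise needed for collision backdoors up to a factor $n^{\varepsilon}$. The results are asymptotic, and we have not optimized the constants.

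Two questions remain. Our smoothing argument needs $B=\omega(\log n)$ for negligible error, and we do not know whether keys in $\{-1,0,1\}^n$ can be hidden at noise $\tilde O(m/n)$. Also, our lower bound uses block-diagonal weights. Proving it for dense Gaussian weights from standard assumptions is closely tied to the gap left open in [BRVV25].
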